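# Limits of Closed Formulas for Unique Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rauh, Schünemann and Jost computed the unique information $UI(T:X\setminus Y)$ in closed form for three binary variables. We determine how far such formulas extend. Let $|\mathcal T|\ge3$ and $|\mathcal X|,|\mathcal Y|\ge 2$, and consider the distributions for which an optimizer has full support and both unique informations are positive. This region has non-empty interior. On no open part of it can $UI$ be expressed by arithmetic, radicals, exponentials, logarithms and integration. If solving polynomial equations is also allowed, the degree needed there is exactly $2^{|\mathcal T|}-3$ for binary $X$ and $Y$, and exactly $2^{|\mathcal X|+|\mathcal Y|-1}-3$ for ternary $T$. For all other alphabets we find this degree up to a constant factor in the exponent. The proofs identify generic full-support optimization with the likelihood equations for matrices of low rank.

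*Keywords:* information decomposition, unique information, maximum likelihood degree, Galois group.

## 1 Introduction

The unique information of Bertschinger, Rauh, Olbrich, Jost and Ay [5] measures what a variable $X$ reveals about a target $T$ and a second variable $Y$ does not. Let the three variables have joint distribution $P$ and finite state spaces of sizes
$$d=|\mathcal T|,\qquad m=|\mathcal X|,\qquad n=|\mathcal Y|,\qquad d,m,n\ge2 .$$
Write $\Delta_P$ for the polytope of distributions that share the $(T,X)$- and $(T,Y)$-marginals of $P$. Then
$$UI(T:X\setminus Y)=H(T|Y)-h(P),\qquad h(P)=\max_{Q\in\Delta_P}H_Q(T|X,Y).\tag{1}$$

Problem (1) is usually solved numerically [3, 12]. Rauh, Schünemann and Jost [14] solved it exactly for $d=m=n=2$. They also proved that, for binary $T$, an optimizer of full support satisfies a conditional independence statement and can therefore be found from linear equations. Their Example 6.1 shows that this method fails for ternary $T$. It leaves open whether another method gives a formula. For Gaussian variables, a closed form was recently obtained by Sheelo, Golan and Pakman [17].

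We ask two questions:

1. For which alphabets, and for which optimizers of full support, does $UI$ have a closed form?
2. Where it has none, how large is the degree of the equations that must be solved?

Our answers rest on a link with maximum likelihood estimation for matrices of rank $r$. Hauenstein, Rodriguez and Sturmfels [8] gave Bézout bounds for that problem and computed its degrees and Galois groups in small cases. Draisma and Rodriguez [6] proved a duality between complementary ranks, and Rodriguez and Wang [15] determined degrees in rank two. We need lower bounds on the Galois groups for all sizes and ranks, and we prove them here. The use of Galois theory to rule out exact solutions of optimization problems goes back at least to Bajaj [2].

### Summary of results and outline

Throughout, put
$$a=\min\{d,\,m+n-1\},\qquad b=\max\{d,\,m+n-1\}.$$

Section 2 assigns a pair of ranks $(r,s)$ to each optimizer of full support. Both unique informations are positive precisely when $r,s\ge2$. The section also defines formulas *of order $N$*. These may use radicals, exponentials, logarithms, integrals and roots of polynomials of degree at most $N$.

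Section 3 shows that the pairs that occur on open sets are those with $r\le m$, $s\le n$ and $r+s=a+1$. On such a set, the algebraic degree of the optimal conditional distribution $Q(t|x,y)$ equals the maximum likelihood degree of $a\times b$ matrices of rank $r$.

Section 4 treats $a=3$, which means that $T$ is ternary, or that $X,Y$ are binary and $d\ge3$. The least order of a formula for the pair $(2,2)$ is exactly $2^b-3$.

Section 5 treats all pairs $r,s\ge2$ that occur on open sets. With $k=\binom{r+s-2}{r-1}$, the least order lies between $k^{b/3}$ and $k^{5b}$. Consequently, $UI$ has closed forms locally on a dense open set if and only if $T$ is binary. For $m=n$ and $d\ge3$, the order needed on a dense open set is $2^{\Theta(dn)}$, with boundary optimizers included.

Section 6 gives numerical values and a small rational example whose optimizer cannot be written in radicals. Section 7 concludes.

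## 2 Optimizers and formulas

We use natural logarithms and extend all information quantities from distributions to non-negative tables, homogeneously of degree one. The entries of $P$ are then independent variables. A formula on the simplex yields one for tables by normalizing, so our lower bounds also hold on the simplex. We always assume that $P$ is positive. The symbol $J$ denotes a matrix of ones, $\mathbf 1$ a vector of ones, and $\odot$ the entrywise product.

### 2.1 Optimality conditions

The first lemma restates known optimality conditions; see [12] and [14, Remark 3.2].

**Lemma 2.1.** *A table $Q\in\Delta_P$ is optimal if and only if*
$$Q(t,x,y)=M_{xy}V_{xt}W_{yt}\tag{2}$$
*for positive matrices $V,W$ and a non-negative matrix $M$ such that $VW^\top\le J$ entrywise, with equality on the support of $M$. In this case*
$$h(P)=-\sum_{t,x,y}P(t,x,y)\log(V_{xt}W_{yt}),\qquad \frac{\partial h}{\partial P(t,x,y)}=-\log(V_{xt}W_{yt}),\tag{3}$$
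*where the second identity holds if $h$ is differentiable at $P$.*

*Proof.* Put $\lambda(Q')=-\sum Q'(t,x,y)\log(V_{xt}W_{yt})$. This linear function depends only on the two pair marginals. If $VW^\top\le J$, Gibbs' inequality gives $H_{Q'}(T|X,Y)\le\lambda(Q')$, with equality exactly for tables of the stated form. This proves sufficiency. It also shows that $h\le\lambda$ with equality at $P$, which gives (3).

Conversely, Lagrange multipliers exist because $P$ is a positive feasible point. So an optimizer maximizes $H_{Q'}(T|X,Y)-\lambda(Q')$ over all $Q'\ge0$, for suitable positive $V,W$. By homogeneity the maximum is zero. Test with the table that equals $V_{xt}W_{yt}$ at one pair $(x,y)$ and vanishes elsewhere. This gives $c\log c\le0$ for $c=(VW^\top)_{xy}$. Hence $VW^\top\le J$, and the equality case applies. ∎

If $Q$ has full support, then $VW^\top=J$ and $Q(t|x,y)=V_{xt}W_{yt}$. We call this conditional distribution the *posterior*. It is the same for all optimizers of full support [14, Lemma 3.5], and it determines $V,W$ up to scaling of columns. The *type* of $P$ is
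$$(r,s)=(\operatorname{rank}V,\operatorname{rank}W).$$
Since $VW^\top=J$, we have $r=1$ exactly when all rows of $V$ agree, that is, when $UI(T:X\setminus Y)=0$. Likewise, $s=1$ exactly when $UI(T:Y\setminus X)=0$.

Let $\Omega_{r,s}$ be the interior of the set of tables of type $(r,s)$. By Lemma 2.1, these sets and the posterior are semialgebraic. Thus the $\Omega_{r,s}$ contain all tables with a full-support optimizer, apart from a nowhere dense null set. The posterior is analytic on a dense open subset of each $\Omega_{r,s}$. We call a ball in that subset *regular*.

### 2.2 Formulas of order N

A function has a *formula of order $N$* on a ball if it belongs to the last field of a tower
$$\mathbb C(P)=F_0\subseteq F_1\subseteq\dots\subseteq F_l,\qquad F_{i+1}=F_i(\theta_i),$$
of fields of meromorphic functions on the ball, where each step is of one of three kinds:

1. all partial derivatives $\partial\theta_i$ lie in $F_i$;
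2. all quotients $\partial\theta_i/\theta_i$ lie in $F_i$;
3. $\theta_i$ is algebraic of degree at most $N$ over $F_i$.

Each $F_i$ is closed under differentiation. A *closed form* is a formula of order one. It may contain arbitrary constants, radicals, exponentials, logarithms and integrals, nested to any finite depth.

Let $N_{r,s}$ be the least order of a formula for $UI$ on *some* ball in $\Omega_{r,s}$. Since the ball may be arbitrarily small, lower bounds on $N_{r,s}$ also apply to piecewise formulas.

By the Galois group of a finite extension we mean that of its normal closure. A *section* of a group is a quotient of a subgroup. The next lemma adapts a classical argument; see Khovanskii [10].

**Lemma 2.2.** *On a regular ball, let $E$ be the field generated over $\mathbb C(P)$ by the posterior. Suppose that $E/\mathbb C(P)$ is finite, with Galois group $G$.*

1. *$UI$ has a formula of order $N$ if and only if $E$ lies in a tower of order $N$.*
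2. *If the alternating group $\mathrm{Alt}(L)$, with $L\ge5$, is a section of $G$, then every such formula has order $N\ge L$.*

*Proof.* The first claim follows from (1) and (3) by adjoining logarithms or exponentials.

For the second, let $\tilde E$ be the normal closure of $E$, and put $G_i=\mathrm{Gal}(\tilde EF_i/F_i)\subseteq G$. If $\theta_i$ is transcendental over $F_i$, then $G_{i+1}=G_i$. Suppose it has degree $j$. In a step of the first kind, $\theta_i-\mathrm{Tr}(\theta_i)/j$ is constant, so $F_{i+1}=F_i$. In a step of the second kind, $\theta_i^j/\mathrm{Norm}(\theta_i)$ is constant, so the extension is cyclic. In a step of the third kind, $[G_i:G_{i+1}]\le N$.

Thus $G_i$ acts on $G_i/G_{i+1}$ through a cyclic group or a subgroup of $\mathrm{Sym}(N)$. Since $G_l$ fixes $E$, the action of $G$ on $G/G_l$ is faithful. Hence $G$ embeds in an iterated wreath product of such groups. Every non-abelian simple section of $G$ is therefore a section of $\mathrm{Sym}(N)$. This gives $L!/2\le N!$, so $L\le N$. ∎

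## 3 Interior optimizers and matrices of low rank

### 3.1 Splittings

Call a matrix *balanced* if its row and column sums vanish. Balanced $(a+1)\times(b+1)$ matrices $U$ form a space of dimension $ab$. A *splitting of rank $r$* of $U$ is a pair of complex matrices without zero entries such that
$$A\odot B=U,\qquad AB^\top=0,\qquad A^\top B=0,\qquad\operatorname{rank}A=r.$$
Two splittings are identified if they differ by scaling rows and columns of $A$ and scaling those of $B$ inversely. For $1\le r\le a$, let $\mathcal C_r$ be the variety of all splittings of rank $r$.

The *maximum likelihood degree* $\mathrm{ML}(a,b,r)$ is the number of complex critical points of $\sum u_{ij}\log p_{ij}$, for generic data $u$, on the manifold of $a\times b$ matrices $p$ of rank $r$ with non-zero entries and total sum one. The pairs $(p,u)$ with $p$ critical for $u$ form a vector bundle over this manifold. Its total space is smooth and irreducible of dimension $ab$ [6, Section 1].

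**Lemma 3.1.** *The variety $\mathcal C_r$ is smooth and irreducible of dimension $ab$, and a generic $U$ has $\mathrm{ML}(a,b,r)$ splittings of rank $r$. At a generic point of $\mathcal C_r$, the matrix $B$ has rank $a+1-r$.*

*Proof.* Extend $u$ to a balanced matrix $U$ by one row and one column, and assume that $U$ has no zero entry. Rescale $p$ to have the same total sum as $u$, and put $\Lambda=(u_{ij}/p_{ij})-J$. The critical equations are $p\Lambda^\top=0$ and $p^\top\Lambda=0$. Their diagonal entries say that $p$ and $u$ have the same margins. Therefore
$$A=\begin{pmatrix}p&p\mathbf 1\\ \mathbf 1^\top p&\mathbf 1^\top p\mathbf 1\end{pmatrix},\qquad B=\begin{pmatrix}J+\Lambda&-\mathbf 1\\-\mathbf 1^\top&1\end{pmatrix}$$
is a splitting of $U$.

Conversely, each splitting has a unique representative in which $B$ has this last row and column. The equations $AB^\top=0$ and $A^\top B=0$ then force the displayed form of $A$ and the critical equations. So $\mathcal C_r$ is an open subset of the vector bundle above.

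For generic $A$ of rank $r$, the solutions $B$ of the two linear equations form the space $\ker A^\top\otimes\ker A$. Its generic element has no zero entry and has rank $a+1-r$. ∎

Exchanging $A$ and $B$ gives a birational map from $\mathcal C_r$ to $\mathcal C_{a+1-r}$ that preserves $U$. This is the duality of [6].

The number $\mathrm{ML}(a,b,r)$ is positive. For $r=1$ the only splitting is $(J,U)$, and $r=a$ is dual to this case. For the other ranks, Step 1 of the proof of Proposition 5.2 constructs splittings of a generic $U$ directly. Let $G_r$ be the Galois group of $\mathbb C(\mathcal C_r)/\mathbb C(U)$. It permutes the splittings of the generic $U$ transitively.

### 3.2 The degree of the posterior

**Theorem 3.2.** *The set $\Omega_{r,s}$ is non-empty if and only if*
$$1\le r\le m,\qquad1\le s\le n,\qquad r+s=a+1.\tag{4}$$
*On every regular ball in $\Omega_{r,s}$, the posterior generates an extension of $\mathbb C(P)$ of degree $\mathrm{ML}(a,b,r)$ with Galois group $G_r$.*

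*Proof.* Arrange the pair marginals in a balanced matrix with rows $\mathcal X\sqcup\mathcal Y$ and columns $\mathcal T\sqcup\{\bullet\}$:
$$U(P)=\begin{pmatrix}P(t,x)&-P(x)\\-P(t,y)&P(y)\end{pmatrix}.$$
Up to transposition, which preserves splittings, it has size $(a+1)\times(b+1)$. The linear map $P\mapsto U(P)$ is onto the balanced matrices.

Given a full-support optimizer (2), put $\hat V=(V\ \ \mathbf 1)$, $\hat W=(W\ \ {-\mathbf 1})$ and
$$A=\begin{pmatrix}\hat V\\M^\top\hat V\end{pmatrix},\qquad B=\begin{pmatrix}M\hat W\\-\hat W\end{pmatrix}.\tag{5}$$
The marginal constraints give $A\odot B=U(P)$. The identity $VW^\top=J$ gives $\hat V\hat W^\top=0$, hence $AB^\top=0$. Also $A^\top B=\hat V^\top M\hat W-\hat V^\top M\hat W=0$. The column spaces of $V$ and $W$ contain $\mathbf 1$, so $A$ and $B$ have ranks $r$ and $s$. Thus (5) is a splitting of rank $r$.

The splitting determines the posterior by the scale-invariant formula
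$$Q(t|x,y)=-\frac{A_{xt}B_{yt}}{A_{x\bullet}B_{y\bullet}}.$$
Conversely, $V$ and $W$ can be chosen rationally in the posterior, and $A\odot B=U$ gives the remaining entries of $A$ and $B$. So the splitting and the posterior generate the same field over $\mathbb C(U)$.

As $P$ ranges over a regular ball, $U(P)$ ranges over an open set of dimension $ab$. The splittings (5) are then Zariski dense in $\mathcal C_r$. Hence that field is $\mathbb C(\mathcal C_r)$, and $s=a+1-r$ by Lemma 3.1. Passing to the purely transcendental extension $\mathbb C(P)$ of $\mathbb C(U)$ changes neither degree nor Galois group.

It remains to show that (4) is sufficient. Since $r+s-2\le d-1$, the space $\mathbf 1^\perp\subset\mathbb R^d$ contains orthogonal subspaces of dimensions $r-1$ and $s-1$. Let the rows of $V$ be $\mathbf 1$ plus small vectors that affinely span the first. Let the rows of $W$ be $\mathbf 1/d$ plus small vectors that affinely span the second. With any positive $M$, (2) is an optimizer of type $(r,s)$.

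Consider a real splitting of rank $r$ close to the resulting splitting (5). After scaling rows, write it as
$$A'=\begin{pmatrix}\hat V'\\A'_{\mathcal Y}\end{pmatrix},\qquad B'=\begin{pmatrix}B'_{\mathcal X}\\-\hat W'\end{pmatrix},$$
where $\hat V'$ and $\hat W'$ have last columns $\mathbf 1$ and $-\mathbf 1$. Ranks cannot drop nearby, and $\operatorname{rank}B'\le a+1-r=s$. So $\hat V'$ and $\hat W'$ have the same row spaces as $A'$ and $B'$. Each of the equations
$$\hat V'^\top M'=A_{\mathcal Y}'^\top,\qquad M'\hat W'=B'_{\mathcal X}$$
is therefore solvable. Two such equations have a common solution if $A_{\mathcal Y}'^\top\hat W'=\hat V'^\top B'_{\mathcal X}$ [13], and this condition is $A'^\top B'=0$. The linear system has constant rank, so $M'$ can be chosen close to $M$, hence positive. Thus all nearby real splittings come from optimizers of type $(r,s)$.

These splittings are Zariski dense in the smooth irreducible variety $\mathcal C_r$. At one of them, the map to $U$ is a local diffeomorphism. The corresponding optimizer lies in $\Omega_{r,s}$. ∎

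### 3.3 Coordinates

From now on let $r,s\ge2$ and $r+s=a+1$, and put $\gamma=(r-1)(s-1)$. The columns $U_0,\dots,U_b$ of $U$ lie in the space $\mathcal H\subset\mathbb C^{a+1}$ of vectors with sum zero.

Let $\mathcal Z$ be the set of $s\times r$ matrices whose first row and column consist of ones and whose square minors are all non-zero. It is open in $\mathbb C^\gamma$. For a generic splitting, scaling rows brings the column space of $A$ to the form $\{(\xi,Z\xi):\xi\in\mathbb C^r\}$, with a unique $Z\in\mathcal Z$. The columns of $A$ and $B$ are then $(\xi_j,Z\xi_j)$ and $(-Z^\top\zeta_j,\zeta_j)$.

The matrices $S_j=\zeta_j\xi_j^\top$ are unaffected by scaling columns. They lie in the variety $\Sigma$ of $s\times r$ matrices of rank one, which is smooth of dimension $a$. Define a linear map $\mu_Z:\mathbb C^{s\times r}\to\mathcal H$ by
$$\mu_Z(\zeta\xi^\top)=(\xi,Z\xi)\odot(-Z^\top\zeta,\zeta).$$
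Up to signs, $\mu_Z(S)$ lists the margins of $Z\odot S$. For generic $U$, the splittings of rank $r$ are the solutions in $\mathcal Z\times\Sigma^{b+1}$ of
$$\mu_Z(S_j)=U_j\quad(1\le j\le b),\qquad S_0+\dots+S_b=0\tag{6}$$
for which the $\xi_j$ span $\mathbb C^r$. The equation $\mu_Z(S_0)=U_0$ follows by linearity. Since $rs=\gamma+a$, the system (6) is square.

## 4 The case of ternary T or binary X and Y

Let $a=3$. By (4), the only open type with two positive unique informations is $(2,2)$. Here $Z=\left(\begin{smallmatrix}1&1\\1&z\end{smallmatrix}\right)$ with $z\ne0,1$.

Write $(c_{ij})=Z\odot S$. Then $\det S=0$ means $c_{11}c_{22}=zc_{12}c_{21}$, so $z$ is an odds ratio. The margins of $c$ are equivalent to
$$e=c_{22}-c_{11},\qquad f=c_{11}+c_{12}+c_{21}+c_{22},\qquad g=c_{12}-c_{21},$$
which we use as coordinates on $\mathcal H$. Together with $\eta=c_{11}+c_{22}+z(c_{12}+c_{21})$, they are linear coordinates for $S$. Put
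$$\phi(z;e,f,g)=(1-z)e^2+zf^2+z(z-1)g^2 .$$
Expanding gives
$$\eta^2-\phi=4(1-z)(c_{11}c_{22}-zc_{12}c_{21}).\tag{7}$$
With $\phi_j(z)=\phi(z;U_j)$, system (6) becomes
$$\eta_j^2=\phi_j(z)\quad(0\le j\le b),\qquad\eta_0+\dots+\eta_b=0.\tag{8}$$
Eliminating the $\eta_j$ yields
$$R_b(z)=\prod_{\pm}\Big(\sqrt{\phi_0}\pm\sqrt{\phi_1}\pm\dots\pm\sqrt{\phi_b}\Big).$$
This is a homogeneous polynomial of degree $2^{b-1}$ in the $\phi_j$. We regard it as a binary form of degree $2^b$ in $z\in\mathbb P^1$.

**Proposition 4.1.** *Let $b\ge2$, let $U_1,\dots,U_b$ be independent generic vectors, and let $U_0=-U_1-\dots-U_b$. Then $R_b$ has $2^b$ distinct zeros, including $0,1,\infty$. Its Galois group over $\mathbb C(U)$ acts on the other $2^b-3$ zeros as the full symmetric group.*

*Proof.* At $z=0$, choose the branches with $\sqrt{\phi_j}=e_j$. Only the factor with all signs positive vanishes there. Its derivative is $\sum_j(f_j^2-e_j^2-g_j^2)/(2e_j)$, which is non-zero because it has a pole along $e_1=0$. So $0$ is a simple zero. The same argument with $f_j$ and $g_j$ applies at $1$ and $\infty$. We call the other zeros *non-trivial*. For $b=2$ there is exactly one, and the claim follows.

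Let $b\ge3$. By induction, the non-trivial zeros $z_1,\dots,z_L$ of $R_{b-1}$ are distinct and conjugate over $K_0=\mathbb C(U_1,\dots,U_{b-1})$, where $L=2^{b-1}-3$ is odd. Each $\phi_j$ occurring in $R_{b-1}$ is an irreducible quadratic over $K_0$, since its discriminant $\prod_\pm(f_j\pm e_j\pm g_j)$ is not a square. Hence $\phi_j(z_i)\ne0$. The factors of $R_{b-1}$ are therefore regular at $z_i$. Exactly one of them, say $\psi_i$, vanishes there, and $\psi_i'(z_i)\neq0$.

Substitute $U_b=\epsilon\tilde U$, with new variables $\epsilon$ and $\tilde U$, and let $K=K_0(\tilde U)$. At $\epsilon=0$ we have $R_b=R_{b-1}^2$. The implicit function theorem gives two zeros of $R_b$ in $\overline K[[\epsilon]]$ for each $i$:
$$z_i+\epsilon\left(\kappa_i\pm\frac{\sqrt{\phi(z_i;\tilde U)}}{\psi_i'(z_i)}\right)+O(\epsilon^2),\qquad\kappa_i\in\overline{K_0}(\tilde U).\tag{9}$$
Each of $0,1,\infty$ is a double zero of $R_{b-1}^2$ and a simple zero of $R_b$. So exactly one non-trivial zero tends to each of them, and it lies in $K((\epsilon))$ by Hensel's lemma. Call these three zeros *special*. We have now found $2L+6=2^b$ distinct zeros.

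The group $\mathrm{Gal}(\overline K/K)$ acts on coefficients and fixes $\mathbb C(U)$. It fixes the special zeros and permutes the $L$ pairs (9) transitively. The ternary quadratic forms $\phi(z_i;\tilde U)$ are non-degenerate, hence irreducible over $\overline{K_0}$, and no two are proportional. The sign of any one square root in (9) can therefore be changed alone. So the Galois group of $R_b$ contains a transposition, and the stabilizer of a special zero has an orbit containing all $2L$ zeros (9).

Every non-trivial zero gives a solution of (6). Its vectors $\xi_j$ span $\mathbb C^2$: otherwise $U=A\odot B$ would have rank at most two, whereas the generic $U$ has rank three. So it gives a splitting of rank two. By Lemma 3.1, the Galois group is transitive on the non-trivial zeros.

Finally, consider a block of imprimitivity that contains a special zero. If it meets the zeros (9), it contains all of them. It then contains more than half of the non-trivial zeros, hence all of them. Otherwise it has at most three elements. Its size divides $2^b-3$, which is prime to six, so it is a singleton. The group is thus primitive. A primitive group containing a transposition is symmetric. ∎

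**Theorem 4.2.** *If $a=3$, then $N_{2,2}=2^b-3$. Explicitly,*
$$N_{2,2}=2^{d}-3\quad\text{if }m=n=2,\ d\ge3,\qquad\qquad N_{2,2}=2^{m+n-1}-3\quad\text{if }d=3.$$

*Proof.* By Proposition 4.1, $G_2$ has the quotient $\mathrm{Sym}(2^b-3)$, and $2^b-3\ge5$. Theorem 3.2 and Lemma 2.2 give the lower bound. By (8), the field $\mathbb C(\mathcal C_2)$ is obtained by adjoining $z$, of degree $2^b-3$, and then square roots. This gives the upper bound on every regular ball. ∎

**Remark 4.3.** The degree $\mathrm{ML}(3,b,2)=2^{b+1}-6$ is due to Rodriguez and Wang [15]. For Galois groups of small instances, compare [8, Proposition 4.5].

## 5 General alphabets

Put $k=\binom{r+s-2}{r-1}$. We let many columns of $U$ become small, so that each contributes an independent choice among $k$ solutions. We then show that the Galois group mixes all combinations of these choices. Letting data tend to zero is a known device for counting critical points [1, 7].

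### 5.1 A single column

Solving $\mu_Z(S)=U_j$ is a matrix scaling problem, in which the number $k$ is familiar [16]. We use one result of Kayser, Kretschmer and Telen [9, Theorem 1.2]. For at least $q+2$ general affine functions $l_i$ on $\mathbb C^q$, $q\ge1$, consider the exponent vectors $u$ for which $\sum u_i\log l_i$ has a degenerate critical point. Their closure is an irreducible projective hypersurface, the *logarithmic discriminant*.

**Lemma 5.1.**

1. *For $Z\in\mathcal Z$, the map $\mu_Z$ induces a finite morphism $\mathbb P^{r-1}\times\mathbb P^{s-1}\to\mathbb P(\mathcal H)$ of degree $k$.*
2. *For generic $Z$, its branch locus $\nabla_Z$ is an irreducible hypersurface.*
3. *Let $Z\ne Z'$ be points of $\mathcal Z$ with entries in a formal power series ring over an extension of $\mathbb C$. If they have the same constant term, and this term is generic over $\mathbb C$, then $\nabla_Z\ne\nabla_{Z'}$.*

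*Proof.* (1) A non-zero vector $\alpha=(\xi,Z\xi)$ has at most $r-1$ zero entries. A non-zero vector $\beta=(-Z^\top\zeta,\zeta)$ has at most $s-1$. So $\alpha\odot\beta\ne0$. The map is thus a linear projection of the Segre variety, without base points, to a projective space of the same dimension. It is finite, and its degree is the degree $k$ of the Segre variety.

(2) Where all $\alpha_i\neq0$, the fibre over $u$ consists of the critical points of $\sum u_i\log\alpha_i$ on $\mathbb P^{r-1}$. No divisor $\{\alpha_i=0\}$ is a component of the ramification divisor, because $u_i=\alpha_i\beta_i$ vanishes on it to first order. Hence $\nabla_Z$ is the logarithmic discriminant of $a\ge r+1$ general hyperplanes in $\mathbb C^{r-1}$, and the cited theorem applies.

(3) We first show that $Z\mapsto\nabla_Z$ has finite fibres over $\mathbb C$. The complement of a hypersurface has a finitely generated fundamental group, so it has finitely many covers of degree $k$. An isomorphism between the covers given by $Z$ and $Z'$ extends, by normality, to an automorphism of $\mathbb P^{r-1}\times\mathbb P^{s-1}$ over $\mathbb P(\mathcal H)$.

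If this automorphism preserves the two factors, it maps each divisor $\{\alpha_i=0\}$ to $\{\alpha_i'=0\}$. The two column spaces then differ by scaling rows, so $Z=Z'$. The automorphisms that preserve the factors have index at most two. Hence each cover arises from at most two matrices $Z$.

The rational map that sends $Z$ to the equation of $\nabla_Z$ therefore has injective differential at the generic point. Apply this differential to the lowest-order non-zero term of $Z-Z'$ to obtain the claim. ∎

### 5.2 A large alternating group

**Proposition 5.2.** *Let $r,s\ge2$ and $r+s=a+1$. If $\ell=b-r\ge2$, then $\mathrm{Alt}(k^\ell)$ is a section of $G_r$.*

*Proof.* **Step 1: constructing $k^\ell$ splittings.** This step works for every $\ell\ge0$. Start with only $r+1$ columns, and consider the irreducible family
$$\mathcal B=\Big\{(Z,\zeta\xi_0^\top,\dots,\zeta\xi_r^\top):\ \textstyle\sum_j\xi_j=0\Big\}\subset\mathcal Z\times\Sigma^{r+1}.$$
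Its dimension is $\gamma+r^2+s-1=ra$. It dominates the space $\mathcal H^r$ of columns $U_1,\dots,U_r$, since it contains the splitting $A=(U_0\cdots U_r)$, $B=J$ of a generic balanced matrix of this size.

Let $x^0=(Z^0,S_0^0,\dots,S^0_r)$ be a generic point of $\mathcal B$. Its vectors $\xi_j$ span $\mathbb C^r$, so the sum map $\Sigma^{r+1}\to\mathbb C^{s\times r}$ is a submersion there. Near $x^0$, the equation $\sum S_j=0$ thus defines a smooth variety of dimension $\gamma+(r+1)a-rs=ra$, which must be $\mathcal B$. By generic smoothness, the system (6) with $r+1$ columns has invertible Jacobian at $x^0$. Each pair $(Z^0,S_j^0)$ is generic in $\mathcal Z\times\Sigma$, so the restriction of $\mu_{Z^0}$ to $\Sigma$ also has invertible differential at $S_j^0$.

Now add the columns $U_{r+i}=\epsilon_i\tilde U_i$ for $1\le i\le\ell$, with new independent variables, and adjust $U_0$ so that $U$ stays balanced. This $U$ is generic. With $S_{r+i}=\epsilon_i\tilde S_i$, system (6) reads
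$$\mu_Z(S_j)=U_j\ \ (1\le j\le r),\qquad\mu_Z(\tilde S_i)=\tilde U_i\ \ (1\le i\le\ell),\qquad\sum_{j=0}^rS_j+\sum_{i=1}^\ell\epsilon_i\tilde S_i=0.\tag{10}$$
At $\epsilon=0$, take $x^0$ together with any of the $k$ solutions of each equation $\mu_{Z^0}(\tilde S_i)=\tilde U_i$. The Jacobian is block triangular and invertible.

Let $K=\mathbb C(U_1,\dots,U_r,\tilde U_1,\dots,\tilde U_\ell)$. By Hensel's lemma, these solutions lift uniquely to solutions
$$x_\sigma,\qquad\sigma\in\{1,\dots,k\}^\ell,$$
over $\overline K[[\epsilon_1,\dots,\epsilon_\ell]]$. They are distinct splittings of rank $r$ of $U$.

**Step 2: their matrices $Z_\sigma$ are distinct.** Suppose that $Z_\sigma=Z_\tau$ and $\sigma_i\ne\tau_i$. Set all $\epsilon$-variables except $\epsilon_i$ to zero. For $0\le j\le r$, the equation $\mu_Z(S_j)=U_j$ has a unique solution with constant term $S_j^0$. So $S_0,\dots,S_r$ agree in $x_\sigma$ and $x_\tau$. By the last equation of (10), the matrices $\tilde S_i$ agree as well. This is impossible, because their constant terms differ.

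**Step 3: permuting one line of the grid.** Let $\Gamma$ be the group of permutations of $\{1,\dots,k\}^\ell$ induced by the stabilizer of the set $\{x_\sigma\}$ in $G_r$. A *line* is a set of $k$ indices that differ in only one coordinate. We claim that, for each line, $\Gamma$ has a subgroup that is transitive on the line and fixes every other index. By symmetry it suffices to treat the last coordinate.

Let $F$ be the algebraic closure of the field generated by all parameters except $\epsilon_\ell$ and $\tilde U_\ell$. Write $\sigma=(\sigma',\sigma_\ell)$ and expand $x_\sigma$ in powers of $\epsilon_\ell$. Its constant term has two parts. The first is the solution $x_{\sigma'}$ of the system with one column fewer, which is defined over $F$. The second is a point of the fibre of $\mu_{Z_{\sigma'}}$ over $\tilde U_\ell$. As $\sigma_\ell$ varies, this point runs through the whole fibre.

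Let $\Gamma_0$ be the Galois group over $F(\tilde U_\ell)$ of the field generated by all these fibres. By Hensel's lemma, this field contains every coefficient of every $x_\sigma$, viewed as a series in $\epsilon_\ell$. Acting on coefficients, $\Gamma_0$ permutes the $x_\sigma$ as it permutes their constant terms, and it fixes $U$. So these permutations belong to $\Gamma$.

By Step 2 and Lemma 5.1, the branch loci $\nabla_{Z_{\sigma'}}$ are distinct irreducible hypersurfaces over $F$. Fix $\sigma'$, and take the normal subgroup of $\Gamma_0$ generated by the inertia groups above $\nabla_{Z_{\sigma'}}$. It acts trivially on the other fibres, since their covers are unramified along this hypersurface. It is transitive on the fibre belonging to $\sigma'$. Otherwise its orbits would define a non-trivial connected cover of projective space that is unramified in codimension one. No such cover exists, by purity of the branch locus and simple connectedness. This proves the claim.

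**Step 4: generating the alternating group.** Let $\sigma\ne\tau$ lie on a line. Choose an element of $\Gamma$ supported on this line that maps $\sigma$ to $\tau$. Since $\ell\ge2$, we can choose a second element that moves $\sigma$ and is supported on another line through $\sigma$. The two supports meet only in $\sigma$. Their commutator is therefore a 3-cycle whose support contains $\sigma$ and $\tau$. These 3-cycles generate a transitive group, and a transitive group generated by 3-cycles is alternating. Hence $\Gamma\supseteq\mathrm{Alt}(k^\ell)$. ∎

**Theorem 5.3.** *Let $r,s\ge2$ satisfy (4), and let $k=\binom{r+s-2}{r-1}$. Then $N_{r,s}\ge5$, and*
$$k^{b/3}\le k^{\,b-\min\{r,s\}}\le N_{r,s}\le\mathrm{ML}(a,b,r)\le k^{\,b+1}\binom{ab}{(r-1)(s-1)}\le k^{5b}.$$
*In particular, $N_{r,s}=k^{\,b+O(\log b)}$ for fixed $r,s$.*

*Proof.* By symmetry, assume $r\le s$. Then $b-r\ge(b-1)/2\ge b/3$.

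If $a=3$, the lower bounds follow from Theorem 4.2. If $a\ge4$, then $k\ge3$ and $b-r\ge2$, so they follow from Proposition 5.2, Theorem 3.2 and Lemma 2.2. The last two results also give $N_{r,s}\le\mathrm{ML}(a,b,r)$.

The splittings of a generic $U$ are isolated solutions of (6). The closure of $\Sigma^{b+1}$ has degree $k^{b+1}$. In the variables $(Z,S)$, there are $ab$ equations of bidegree at most $(1,1)$ and $rs$ equations of bidegree $(0,1)$. The bihomogeneous Bézout bound is therefore $k^{b+1}\binom{ab}{\gamma}$.

For the last inequality, use $\gamma\le(r-1)a$ and $k\ge\big(\frac{a-1}{r-1}\big)^{r-1}\ge2^{r-1}$. Together with $\mathrm ex\le \mathrm e^x$ and $a\ge3$, these give
$$\binom{ab}{\gamma}\le\Big(\frac{\mathrm eb}{r-1}\Big)^{(r-1)a}\le k^a\Big(\frac{\mathrm eb}{a-1}\Big)^{(r-1)a}\le k^a\,\mathrm e^{3(r-1)b/2}\le k^{a+2.2b}.$$
Finally, $b+1+a+2.2b\le5b$. ∎

### 5.3 Including optimizers on the boundary

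**Lemma 5.4.** *Near every point of a dense open set of positive tables, $UI$ has a formula of order $6^{d(m+n)}$.*

*Proof.* Put $\nu=d(m+n)$. For fixed $V,W$, the marginal constraints on (2) are $\nu$ linear equations in $M\ge0$. By Carathéodory's theorem, $M$ can be chosen with at most $\nu$ non-zero entries. By semialgebraic choice, near every point of a dense open set we may take $V,W,M$ analytic in $P$, with the support of $M$ fixed.

These functions satisfy $\nu$ cubic marginal equations and at most $\nu$ quadratic equations $(VW^\top)_{xy}=1$. Let $\mathcal V$ be an irreducible component of the complex solution set, in the variables $(P,V,W,M)$, that contains their graph. On $\mathcal V$,
$$\sum_{t,x,y}P(t,x,y)\,\mathrm d\log(V_{xt}W_{yt})=\sum_{x,y}M_{xy}\,\mathrm d(VW^\top)_{xy}=0 .$$
Exterior differentiation gives $\sum\mathrm dP(t,x,y)\wedge\mathrm d\log(V_{xt}W_{yt})=0$. The forms $\mathrm dP(t,x,y)$ are linearly independent. By Cartan's lemma, each $\mathrm d(V_{xt}W_{yt})$ lies in their span. So $V_{xt}W_{yt}$ is algebraic over $\mathbb C(P)$ on $\mathcal V$.

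Its degree is at most the number of irreducible components of a general fibre over $P$. By Bézout's inequality, this number is at most $3^\nu2^\nu$. The resulting polynomial equation also holds on the graph, and (3) gives the formula. ∎

**Remark 5.5.** For binary $T$, a closed form follows from known facts. Binary-input channels have a least upper bound in the Blackwell order [4]. For $X$ and $Y$, it is the variable $X\vee Y$ whose zonogon is the convex hull of $\sum_x[0,P(\cdot,x)]$ and $\sum_y[0,P(\cdot,y)]$. Under every $Q\in\Delta_P$, the pair $(X,Y)$ dominates $X\vee Y$. Conversely, garbling $X\vee Y$ produces an element of $\Delta_P$. Hence
$$UI(T:X\setminus Y)=I(T:X\vee Y)-I(T:Y);$$
compare [11]. The edge vectors of the convex hull are piecewise linear in $P$, so this is a piecewise closed form.

Let $N^*(d,m,n)$ be the least $N$ such that $UI$ has a formula of order $N$ near every point of some dense open set of positive tables.

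**Theorem 5.6.** *Let $d,m,n\ge2$.*

1. *Suppose that throughout a ball there is an optimizer of full support and both unique informations are positive. Then $UI$ has no closed form on that ball. Such balls exist if and only if $d\ge3$.*
2. *$N^*(d,m,n)=1$ if and only if $d=2$.*
3. *For $d\ge3$,*
$$2^{\,d(2n-1)/12}\le N^*(d,n,n)\le6^{\,2dn}.$$

*Proof.* A ball as in (1) meets some $\Omega_{r,s}$ with $r,s\ge2$, so Theorem 5.3 applies. Condition (4) has a solution with $r,s\ge2$ exactly when $a\ge3$, that is, when $d\ge3$. This proves (1). Together with Remark 5.5 it proves (2).

For (3), take $r=\lfloor(a+1)/2\rfloor$ and $s=\lceil(a+1)/2\rceil$. These satisfy (4), and $k\ge2^{r-1}\ge2^{a/4}$. Theorem 5.3 gives $N^*\ge2^{ab/12}$, where $ab=d(2n-1)$. The upper bound is Lemma 5.4. ∎

## 6 Examples

**Example 6.1 (Small alphabets).** Theorem 3.2 turns the maximum likelihood degrees reported in [8] into degrees of the posterior. The first three values are proved in [15], and the last three were obtained numerically in [8]. The final column comes from Theorems 4.2 and 5.3 and does not depend on those computations.

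| $d\times m\times n$ | type $(r,s)$ | degree of the posterior | $N_{r,s}$ |
|---|---|---|---|
| $3\times2\times2$ | $(2,2)$ | 10 | 5 |
| $4\times2\times2$, $\ 3\times2\times3$ | $(2,2)$ | 26 | 13 |
| $5\times2\times2$, $\ 3\times3\times3$ | $(2,2)$ | 58 | 29 |
| $4\times2\times3$ | $(2,3)$ | 191 | $\ge9$ |
| $4\times3\times3$ | $(2,3)$ | 843 | $\ge27$ |
| $5\times3\times3$ | $(3,3)$ | 61326 | $\ge36$ |

**Example 6.2 (An optimizer that cannot be written in radicals).** Let $X,Y$ be binary and $T$ ternary, with the following marginals.

| $t$ | $16\,P(t)$ | $16\,P(t,X=0)$ | $16\,P(t,Y=0)$ |
|---|---|---|---|
| 1 | 4 | 2 | 1 |
| 2 | 5 | 1 | 3 |
| 3 | 7 | 5 | 4 |

By Lemma 2.1, a positive $Q\in\Delta_P$ is optimal exactly when its three slices $Q(t,\cdot,\cdot)$ and their sum have a common odds ratio $z$. Each $z>0$ determines one positive table for each slice. After multiplication by 16, the coordinates $(e,f,g)$ of the slices are $(1,4,1)$, $(1,5,-2)$ and $(-2,7,1)$. For $z\neq1$, identity (7) turns the condition on the sum into
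$$\sqrt{z^2+14z+1}+\sqrt{4z^2+20z+1}+\sqrt{z^2+44z+4}-16\sqrt z=0 .$$
The left side equals $4$ at $z=0$. It vanishes at $z=1$ with derivative $3/35>0$. So it has a zero in $(0,1)$, numerically $z\approx0.854$. Clearing the square roots and removing the factor $z(z-1)$ gives
$$64z^5-7568z^4+216424z^3-187201z^2+6857z-64=0 .$$
Thus there is at least one positive optimizer, and there are only finitely many. By convexity, the optimizer is unique.

The quintic is irreducible modulo 13. Modulo 5 it equals $-(z-3)^2(z^3+4z^2+z+1)$, and the cubic factor is irreducible. By Hensel's lemma, the quintic has an irreducible cubic factor over $\mathbb Q_5$. Its Galois group over $\mathbb Q$ therefore has order divisible by 15 and contains $\mathrm{Alt}(5)$. Since $z$ is a rational function of the optimizer, the entries of the optimizer cannot all be expressed in radicals.

## 7 Conclusions

Among optimizers of full support, the conditional independence solutions studied in [14] are the only ones that give a closed form for $UI$ on an open set. Adding one state to $T$ in the all binary case already forces an unsolvable quintic. For $d\ge3$ and sources of equal size, the degree that a general formula must handle is exponential in the number of free parameters of the two pair marginals.

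These bounds concern exact formulas and do not limit numerical approximation. We have determined the least order exactly when $T$ is ternary or both sources are binary. In the other cases we have determined it up to a constant factor in the exponent, and its exact value remains open.
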